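# Quantifying Individual Risk for General Outcomes: Sharp Bounds under a Correlation Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraction negatively affected (FNA) is the probability that a unit fares worse under treatment than under control. For binary outcomes, Wu, Ding, Geng and Liu found its sharp bounds when the Pearson correlation between the potential outcomes lies in a given range, and they left continuous outcomes open. We find the sharp bounds for all real-valued outcomes with finite variance, whether continuous, discrete or mixed. The upper limit of the range enters through a scalar equation, and the lower limit through a convex program in one monotone function. Explicit thresholds determine exactly when the range improves on the Makarov bounds. We solve the program for uniform outcomes and deduce that no finite formula of Makarov type can replace it. We also give explicit outer bounds that become sharp for small effects. For normal marginals, we give examples in which the worst-case FNA is several times the value implied by joint normality.

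**Keywords:** Causal Inference; Copula; Fraction Negatively Affected; Makarov Bounds; Partial Identification

## 1. Introduction

A treatment that helps on average can still hurt many of those who receive it. The fraction negatively affected (FNA) measures this risk (Kallus, 2022). It depends on the joint law of two potential outcomes that are never observed together, so the data only bound it. The bounds based on the marginals alone go back to Makarov (1981) and Rüschendorf (1982); see Fan and Park (2010) and Zhang and Richardson (2024) for their causal use. They are often wide.

Several studies narrow the bounds by restricting the dependence. Frandsen and Lefgren (2021) assume stochastic monotonicity, and Mandel and Rodan (2026) study ordinal outcomes under positive dependence. Côté and Wang (2026) bound the probability of a worthwhile effect when no unit is harmed. Our starting point is Wu et al. (2024), who restrict the Pearson correlation coefficient (PCC) to an interval and obtain sharp bounds for binary outcomes. Their proof uses the fact that the PCC determines a $2\times2$ table with given margins. This fails for richer outcomes, and their Discussion leaves the continuous case open.

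Related work gives partial answers. Franke and Stolz (2009) and Rüschendorf (2018) treat a covariance constraint by duality, which leaves an optimization over two functions with a constraint at every point of the plane. Kaas et al. (2009) and Tankov (2011) derive risk and price bounds from a measure of association through pointwise bounds on the copula. Bernard et al. (2017) give bounds of Cantelli type. Bernard et al. (2023) exhibit intervals of correlations on which the unrestricted bounds remain sharp. Bodik et al. (2025) use the PCC to shorten prediction intervals for individual effects, with guarantees for elliptical laws.

This article contributes in three ways. First, we derive the sharp bounds for arbitrary marginals with finite variance (Theorem 1), with a necessary and sufficient condition for the PCC to be informative. Theorem 1 of Wu et al. (2024) is the two-point case. Second, our bounds involve an optimization over one monotone function. We solve it for uniform outcomes (Theorem 2) and prove that no finite formula, in a precise sense, can replace it in general. Third, we give explicit bounds based on quantile treatment effects and show when they are nearly sharp (Theorem 3).

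Section 2 sets up the problem. Section 3 treats FNA given covariates, and Section 4 treats the marginal FNA and plug-in estimation. Section 5 gives a numerical illustration, and Section 6 discusses extensions. The proofs are in the Supplementary Material.

## 2. Setup

### 2.1 Notation

Let $X$ be a vector of covariates, $A\in\{0,1\}$ the treatment, and $Y^0,Y^1\in\mathbb R$ the potential outcomes. Larger outcomes are better. We observe $(X,A,Y)$ with $Y=Y^A$.

**Assumption 1.** (a) $(Y^0,Y^1)$ is independent of $A$ given $X$, and $0<\mathbb P(A=1\mid X)<1$. (b) $0<\mathbb V(Y^j\mid X)<\infty$ for $j=0,1$.

The distribution function $F_j$ of $Y^j$ given $X=x$ is then identified. Let $Q_j$ be its left-continuous quantile function, $\mu_j$ its mean and $\sigma_j$ its standard deviation. Put $\Delta=Y^1-Y^0$ and $\tau=\mu_1-\mu_0$. Write $t_+=\max(t,0)$ and $s\wedge t=\min(s,t)$.

### 2.2 Causal Estimands

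The estimands are
$$\mathrm{FNA}(x)=\mathbb P(Y^1<Y^0\mid X=x),\qquad \mathrm{FNA}=\mathbb E[\mathrm{FNA}(X)].$$
Except when discussing the marginal FNA, we condition on $X=x$ throughout and omit $x$ from the other symbols. The sensitivity parameter is $\rho=\mathrm{Corr}(Y^0,Y^1\mid X=x)$. Given the marginals, it ranges over an interval $[L_\rho,U_\rho]$. The endpoints come from the copulas $W(u,v)=(u+v-1)_+$ and $M(u,v)=u\wedge v$.

**Assumption 2 (Correlation Range).** $\rho_l\le\rho\le\rho_u$ for specified $\rho_l,\rho_u\in[-1,1]$ with $\rho_l<U_\rho$ and $\rho_u>L_\rho$.

The strict inequalities exclude only trivial cases. If one fails, then either the range contradicts the marginals or it forces the joint law generated by $M$ or $W$.

Call a joint law *admissible* if it has marginals $F_0,F_1$ and correlation in $[\rho_l,\rho_u]$. The sharp bounds $L_{\rm FNA}(x)$ and $U_{\rm FNA}(x)$ are the infimum and supremum of $\mathrm{FNA}(x)$ over admissible laws. These laws form a convex set, so every value strictly between the bounds is attained.

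### 2.3 Makarov Bounds on FNA

Define
$$m_0=\sup_y\{F_1(y)-F_0(y)\},\qquad m_1=\sup_y\{F_0(y)-F_1(y-)\}.$$
The following classical result is our benchmark.

**Lemma 1 (Makarov Bounds).** Under Assumption 1 alone, the sharp bounds on $\mathrm{FNA}(x)$ are $m_0$ and $1-m_1$.

These bounds use a single rectangle, $\{Y^1\le y<Y^0\}$ or $\{Y^0\le y\le Y^1\}$. The copula $M$ minimizes the probability of every such rectangle and also maximizes the PCC. Hence an argument based on one rectangle gains nothing from the restriction $\rho\ge\rho_l$.

## 3. Sensitivity Analysis for FNA(x) with General Outcomes

### 3.1 The Link between the PCC and FNA(x)

We reverse the question and ask how weak or strong the dependence can be for a given amount of harm.

Let $(S,T)$ have a copula $C$ as its distribution function. For either $j\in\{0,1\}$, every joint law with the given marginals arises as
$$(Y^j,Y^{1-j})=(Q_j(S),Q_{1-j}(T)).\tag{1}$$
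We use $j=0$ for the lower bound and $j=1$ for the upper bound. By Hoeffding's identity, the PCC under (1) is
$$r_j(C)=\frac1{\sigma_0\sigma_1}\iint\big[C\{F_j(y),F_{1-j}(z)\}-F_j(y)F_{1-j}(z)\big]\,dy\,dz.\tag{2}$$

For $0<s<1$, define the nondecreasing, left-continuous functions
$$b_0(s)=F_1\{Q_0(s)-\},\qquad b_1(s)=\sup_{0<t<s}F_0\{Q_1(t)\},$$
and put $h_j(C)=\mathbb P\{T<b_j(S)\}$. Then $h_0(C)$ is $\mathrm{FNA}(x)$, and $h_1(C)$ is $1-\mathrm{FNA}(x)$ apart from mass on the curve $T=b_1(S)$; see Lemma S1.

Let $\mathcal R_j$ be the set of nonincreasing, 1-Lipschitz functions $R$ on $[0,1]$ such that $R(1)=0$ and $R(s)\ge b_j(s)-s$ on $(0,1)$. For $p\in[m_j,1]$ and $R\in\mathcal R_j$, define
$$\underline C_{j,p}(u,v)=\max\Big\{0,\ u+v-1,\ \sup_s\big[v\wedge b_j(s)-(s-u)_+\big]-p\Big\},\tag{3}$$
$$\overline C_{j,R}(u,v)=\min\Big\{u,\ v,\ \inf_{s\le u}\big[s+R(s)-R(u)+\{v-b_j(s)\}_+\big]\Big\}.\tag{4}$$
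Here $s$ ranges over $(0,1)$, and an empty infimum is $+\infty$.

**Proposition 1 (Extremal Copulas).** Let $j\in\{0,1\}$.

(a) The functions (3) and (4) are copulas, with $h_j(\underline C_{j,p})\le p$ and $h_j(\overline C_{j,R})\le R(0)$.

(b) For any copula $C$, let $R(s)=\mathbb P\{S>s,\ T<b_j(S)\}$ and $p=R(0)=h_j(C)$. Then $p\ge m_j$, $R\in\mathcal R_j$, and
$$\underline C_{j,p}\le C\le\overline C_{j,R}.$$

For $j=0$, $R(s)$ is the fraction of units that are harmed and have control rank above $s$. The weakest possible dependence is governed by how many units are harmed. The strongest also depends on where those units rank.

Formula (3) has the form of the improved Fréchet bound of Tankov (2011, Theorem 1). For $j=0$ and $p=0$ it gives the least concordant coupling without harm, known from Arnold et al. (2020) and Nutz and Wang (2022). The additions here are the control of $h_j$ for every $p$ and the upper family (4).

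### 3.2 Sharp Bounds on FNA(x)

For $j=0,1$, let
$$\alpha_j=\min\{p\in[m_j,1]:\ r_j(\underline C_{j,p})\le\rho_u\},$$
$$\beta_j=\min\{R(0):\ R\in\mathcal R_j,\ r_j(\overline C_{j,R})\ge\rho_l\}.$$

**Theorem 1 (Sharp Bounds for General Outcomes).** Under Assumptions 1 and 2, these minima exist, and
$$L_{\rm FNA}(x)=\max(\alpha_0,\beta_0),\qquad U_{\rm FNA}(x)=1-\max(\alpha_1,\beta_1).$$
The lower bound is attained by a mixture of one copula from (3) and one from (4).

The two ends of the correlation range act separately. The map $p\mapsto r_j(\underline C_{j,p})$ is explicit, continuous and nonincreasing, so bisection gives $\alpha_j$. The map $R\mapsto r_j(\overline C_{j,R})$ is concave, so $\beta_j$ is the value of a convex program.

For an outcome with $K$ levels, $b_j$ is a step function and $s+R(s)$ is nondecreasing. Only the $K$ values $R\{F_j(y-)\}$ then enter the program.

The upper bound need not be attained. For example, it equals 1 when $F_0=F_1$ is continuous and $\rho_u=1$.

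**Example 1 (Binary Outcomes).** Let $u_j=1-\mu_j$. Then $m_0=(\mu_0-\mu_1)_+$, $m_1=\max(u_0,\mu_1)$, and $r_j(C)=\{C(u_j,u_{1-j})-u_0u_1\}/(\sigma_0\sigma_1)$. The function $b_0$ jumps from $0$ to $u_1$ at $u_0$. The function $b_1$ jumps from $u_0$ to $1$ at $u_1$, which forces $R(u_1)=\mu_1$ for $R\in\mathcal R_1$. Thus
$$\underline C_{0,p}(u_0,u_1)=\max\{W(u_0,u_1),u_1-p\},\qquad \overline C_{0,R}(u_0,u_1)=M(u_0,u_1),$$
$$\underline C_{1,p}(u_1,u_0)=W(u_1,u_0),\qquad \overline C_{1,R}(u_1,u_0)=\min\{u_0,u_1,R(0)-\mu_1\}.$$
Theorem 1 gives
$$L_{\rm FNA}(x)=\max\{\mu_0(1-\mu_1)-\rho_u\sigma_0\sigma_1,\ \mu_0-\mu_1,\ 0\},$$
$$U_{\rm FNA}(x)=\min\{\mu_0(1-\mu_1)-\rho_l\sigma_0\sigma_1,\ \mu_0,\ 1-\mu_1\}.$$
These are the bounds in Theorem 1 of Wu et al. (2024).

### 3.3 Thresholds for an Informative Range

No optimization is needed to decide whether a correlation range is informative. Let $R_j^*(s)=\sup_{s<t<1}\{b_j(t)-t\}_+$, with $R_j^*(1)=0$, and define
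$$\underline\rho_j=r_j(\underline C_{j,m_j}),\qquad \overline\rho_j=r_j(\overline C_{j,R_j^*}).$$

**Corollary 1.** Under Assumptions 1 and 2:

(a) $\alpha_j=m_j$ if and only if $\rho_u\ge\underline\rho_j$, and $\beta_j=m_j$ if and only if $\rho_l\le\overline\rho_j$.

(b) The lower Makarov bound ($j=0$) or the upper one ($j=1$) is strictly improved if and only if $[\rho_l,\rho_u]$ and $[\underline\rho_j,\overline\rho_j]$ are disjoint.

The convex program is therefore needed only when $\rho_l>\overline\rho_j$. The next two subsections study that case.

### 3.4 An Exact Solution for Uniform Outcomes

For $0<\tau<1$ and $\tau\le q\le1$, write $q/\tau=k+\theta$ with $k$ an integer and $0\le\theta<1$. Define the continuous function
$$\Psi_\tau(q)=\frac{\tau^2}{q}\Big\{1+\frac{\theta(1-\theta)(1-q)^2}{k(k+1)}\Big\}.$$

**Theorem 2 (Uniform Outcomes).** Let $F_0$ and $F_1$ be uniform on $[0,1]$ and $[\tau,1+\tau]$, with $0<\tau<1$. Put
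$$c=\Big(\frac{1+\rho_u}2\Big)^{1/3},\qquad q^*=\min\Big\{q\in[\tau,1]:\Psi_\tau(q)\le\tau^2+\frac{1-\rho_l}6\Big\}.$$
Under Assumptions 1 and 2,
$$L_{\rm FNA}(x)=\frac{(1-\tau-c)_+}2,\qquad U_{\rm FNA}(x)=\min\Big\{\frac{1-\tau+c}2,\ 1-q^*\Big\}.$$

The integer $k$ is unbounded as $\tau\to0$, and this limits how simple a general answer can be. Call an expression a *finite formula* if it is built in three stages.

1. Start from constants, real variables, $\rho_l,\rho_u,\sigma_0,\sigma_1$ and the functions $F_j,Q_j$. Apply finitely many compositions, arithmetic operations, comparisons, and suprema or infima over real variables.
2. Integrate finitely many of the resulting expressions over some of their variables.
3. Apply the operations of stage 1 again, now also allowing $\exp$ and $\log$.

The Makarov bounds, the numbers $\alpha_j$ and the thresholds in Corollary 1 are all finite formulas.

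**Corollary 2.** No finite formula equals $U_{\rm FNA}(x)$ for all marginals and ranges, even if the marginals are restricted to be uniform and $\rho_u=1$.

Ansari et al. (2026) found a comparable boundary with infinitely many algebraic pieces, for Spearman's rho against Gini's gamma.

### 3.5 Explicit Bounds and Their Accuracy

Finite formulas can nevertheless come close. Define
$$\delta=Q_1-Q_0,\qquad V=2\sigma_0\sigma_1(U_\rho-\rho_l)>0.$$
Here $\delta$ is the quantile treatment effect. The restriction $\rho\ge\rho_l$ says exactly that $\mathbb E\Delta^2\le\int_0^1\delta^2+V$.

For $g\in L^2(0,1)$, put $B(g,V)=0$ if $g\le0$ almost everywhere. Otherwise put
$$B(g,V)=\int_0^1\min(g_+/a,1),\quad\text{where } a>0 \text{ solves }\int_0^1g_+(a-g)_+=V.\tag{5}$$
The root exists and is unique, because the last integral is continuous in $a$, runs from $0$ to $\infty$, and increases strictly once it is positive.

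**Theorem 3 (Explicit Bounds).** Suppose Assumptions 1 and 2 hold.

(a) For all marginals, $B(-\delta,V)\le L_{\rm FNA}(x)\le U_{\rm FNA}(x)\le1-B(\delta,V)$.

(b) Fix continuously differentiable $Q_0,g\in L^2(0,1)$ with $Q_0'>0$, and fix $V_0>0$. Suppose $Q_1=Q_0+\epsilon g$ is nondecreasing for small $\epsilon>0$. Let $\rho_u=1$ and $V=\epsilon^2V_0$. The outer bounds in (a) do not depend on $\epsilon$, and the sharp bounds converge to them as $\epsilon\downarrow0$.

(c) Let $F_0$ have a bounded unimodal density $f$, let $F_1=F_0(\cdot-\tau)$ with $\tau>0$, and let $\rho_u=1$. Put $a=\tau+V/\tau$ and $\omega=\inf_z a\sum_{k\in\mathbb Z}f(z+ka)$. Then
$$\omega\,\frac V{V+\tau^2}\le U_{\rm FNA}(x)\le\frac V{V+\tau^2}.$$
If $f$ is normal, then $\omega\ge1-2\sum_{n\ge1}\exp(-2\pi^2n^2\sigma_0^2/a^2)$.

By Cauchy–Schwarz, $(\int\delta_+)^2\le B(\delta,V)(\int\delta_+^2+V)$. For $\tau>0$, the upper bound in (a) is therefore at least as tight as Cantelli's bound $1-\tau^2/(\int\delta^2+V)$. It can also be informative when $\tau\le0$, where Cantelli's inequality gives no upper bound.

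## 4. Sensitivity Analysis for the Marginal FNA

### 4.1 Sharp Bounds

The conditional bounds can be averaged without loss.

**Proposition 2.** Let $\rho_l(x)$ and $\rho_u(x)$ be Borel functions, and let Assumptions 1 and 2 hold for almost every $x$. The sharp bounds on FNA are $\mathbb E[L_{\rm FNA}(X)]$ and $\mathbb E[U_{\rm FNA}(X)]$.

### 4.2 Plug-in Estimation

Let $\hat L(x)$ and $\hat U(x)$ be the bounds in Theorem 1 computed from distribution functions $\hat F_0,\hat F_1$. Put $\epsilon_j=\sup_y|\hat F_j(y)-F_j(y)|$.

**Proposition 3.** Suppose all four distributions are supported on $[0,1]$ and have standard deviation at least $\sigma_*>0$. Suppose $\min(U_\rho-\rho_l,\rho_u-L_\rho)\ge\eta>0$ for both pairs. Then
$$\max\big\{|\hat L(x)-L_{\rm FNA}(x)|,\ |\hat U(x)-U_{\rm FNA}(x)|\big\}\le\Big(1+\frac6{\eta\sigma_*^2}\Big)(\epsilon_0+\epsilon_1).$$

The plug-in bounds thus inherit the convergence rate of $\hat F_j$, with no margin condition and with ties allowed. The same inequality controls the error from discretizing the marginals to compute $\beta_j$.

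## 5. Numerical Illustration

Let $F_0=N(0,1)$ and $F_1=N(\tau,1)$, and assume only $\rho\ge\rho_l$. If the pair is also jointly normal, the formula in the Discussion of Wu et al. (2024) gives the upper bound $\Phi\{-\tau/\sqrt{2(1-\rho_l)}\}$, where $\Phi$ is the standard normal distribution function. Table 1 compares it with the enclosure in Theorem 3(c), rounded outward.

**Table 1.** Upper bounds on $\mathrm{FNA}(x)$ for normal marginals.

| $\tau$ | $\rho_l$ | Makarov bound | Sharp bound lies in | Joint normality |
|---|---|---|---|---|
| 0.5 | 0.7 | 0.803 | [0.7043, 0.7059] | 0.259 |
| 0.5 | 0.9 | 0.803 | [0.4444, 0.4445] | 0.132 |
| 1.0 | 0.5 | 0.617 | [0.4928, 0.5000] | 0.159 |
| 1.0 | 0.8 | 0.617 | [0.2856, 0.2858] | 0.057 |

A high correlation clearly improves on the Makarov bound. The sharp bound is still about 2.7 to 5 times the jointly normal value, so much of the apparent safety under joint normality comes from the choice of copula.

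## 6. Discussion

Replacing $Y^0$ by $Y^0+t$ leaves the PCC unchanged, so Theorem 1 gives sharp bounds on $\mathbb P(Y^1-Y^0<t\mid X=x)$ for every $t$. Its proof uses only that $r_j$ is affine, continuous and monotone in the copula. For continuous outcomes it therefore also covers a range for Spearman's rho, Gini's gamma or Blomqvist's beta.

Two questions remain. Corollary 2 does not exclude a general formula for $\beta_j$ that uses integer parts or infinite series, and we have not found one. Also, Proposition 3 gives rates but no confidence intervals. The dual approach of Ji et al. (2023) is a natural starting point for inference with many covariates.

# Supplementary Material

## S1. Auxiliary Results

**Lemma S1.** (a) Under (1) with $j=0$, $\mathrm{FNA}(x)=h_0(C)$.

(b) Under (1) with $j=1$, $1-\mathrm{FNA}(x)=\mathbb P\{T\le b_1(S)\}$. If $F_0$ is continuous, then $h_1(C)=\mathbb P(\Delta>0)$.

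(c) $m_j=\sup_{0<s<1}\{b_j(s)-s\}\ge0$.

*Proof.* (a) We have $t<F_1(y-)\Rightarrow Q_1(t)<y\Rightarrow t\le F_1(y-)$. If $Q_1(t)<y$ and $t=F_1(y-)$, then $F_1$ equals $t$ on $[Q_1(t),y)$. This can happen for only countably many $t$. Now take $t=T$ and $y=Q_0(S)$.

(b) The inequality $Q_0(T)\le Q_1(S)$ is equivalent to $T\le F_0\{Q_1(S)\}$, and $F_0\circ Q_1$ differs from $b_1$ at only countably many points. If $F_0$ is continuous, apply (a) with the arms exchanged.

(c) Letting $s\downarrow0$ shows that the supremum is nonnegative. At $y=Q_0(s)$ we have $b_0(s)-s\le F_1(y-)-F_0(y-)\le m_0$. Conversely, $b_0(s)\ge F_1(y)$ whenever $s>F_0(y)$. Similarly, $b_1(s)-s\le F_0(y)-F_1(y-)$ at $y=Q_1(s)$, and $b_1(s)\ge F_0(y)$ whenever $s>F_1(y-)$. ∎

A function is *2-increasing* if its increment over every rectangle is nonnegative. The next lemma is a case of the preservation of supermodularity under maximization (Topkis, 1978).

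**Lemma S2.** Let $g_s(u,v)$, $s\in[0,1]$, be uniformly bounded functions on $[0,1]^2$, each a sum of a function of $u$ and a function of $v$. Suppose $g_t-g_s$ is nondecreasing in $v$ whenever $s<t$.

(a) If these differences are nondecreasing in $u$, then $\sup_sg_s$ is 2-increasing.

(b) If they are nonincreasing in $u$, then $-\sup_sg_s$ is 2-increasing.

*Proof.* For (a), let $u<u'$ and $v<v'$. For all $s,t$,
$$g_s(u,v')+g_t(u',v)\le g_{\min(s,t)}(u,v)+g_{\max(s,t)}(u',v').$$
Indeed, the right side minus the left is the increment of $g_t-g_s$ from $v$ to $v'$ if $s\le t$. If $s>t$, it is the increment of $g_s-g_t$ from $u$ to $u'$. Take suprema over $s$ and $t$. For (b), replace $u$ by $1-u$. ∎

**Lemma S3.** The functional $r_j$ is affine, nondecreasing in the pointwise order, and continuous under uniform convergence. Let $0<\eta\le\min(U_\rho-\rho_l,\rho_u-L_\rho)$. If a law with marginals $F_0,F_1$ has correlation at distance $d$ from $[\rho_l,\rho_u]$, then its $\mathrm{FNA}(x)$ is within $d/\eta$ of that of an admissible law.

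*Proof.* The first claim follows from (2) and dominated convergence, since $W\le C\le M$. If the correlation is $\rho_l-d$, mix with the law generated by $M$, giving it weight $d/(d+U_\rho-\rho_l)\le d/\eta$. If the correlation is $\rho_u+d$, use $W$ in the same way. ∎

## S2. Proofs

### S2.1 Proof of Proposition 1

We drop the index $j$. The set $O=\{(u,v)\in(0,1)^2:v<b(u)\}$ is open, because $b$ is nondecreasing and left-continuous. It is therefore a countable disjoint union of dyadic rectangles $(u,u']\times(v,v']$ whose closures lie in $O$. The quantity $h(C)$ is the mass that $C$ gives to $O$.

*Part (a), lower family.* Put $g_0=0$, $g_1=u+v-1$, and
$$g_s=u\wedge s+v\wedge b(s)-s-p\qquad(0<s<1).$$
Then $\underline C_p=\sup_sg_s$, which is 2-increasing by Lemma S2(a). Since $b(s)-s\le m\le p$ and $p\ge0$, every $g_s$ is at most $u\wedge v$. Thus $W\le\underline C_p\le M$, which gives the boundary values of a copula.

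On $O$ we have $\sup_{0<s<1}g_s=v-p$, attained at $s=u$. Hence, on $O$,
$$\underline C_p(u,v)=\max\{0,u+v-1,v-p\}=(v-p)_++W(u,v\wedge p).$$
The first term has zero rectangle increments. The second is the distribution function of a measure of total mass $p$. Summing over the dyadic rectangles gives $h(\underline C_p)\le p$.

*Part (a), upper family.* The function $J(s)=s+R(s)$ is nondecreasing and satisfies $J\ge b$. Put $k_0=0$, $k_1=v-u$, and
$$k_s=v\wedge b(s)-J(s\wedge u)+R(u)\qquad(0<s<1).$$
For $s\ge u$ we have $k_s=v\wedge b(s)-u\le k_1$. Hence $\overline C_R=v-\sup_sk_s$.

For $0<s<t<1$, the differences
$$k_t-k_s=\{v\wedge b(t)-v\wedge b(s)\}-\{J(t\wedge u)-J(s\wedge u)\},$$
$$k_1-k_s=\{v-b(s)\}_+-\{J(u)-J(s\wedge u)\}$$
are nondecreasing in $v$ and nonincreasing in $u$. So is $k_s-k_0$, because $R(u)-J(s\wedge u)$ equals $-u$ for $u\le s$ and $R(u)-J(s)$ for $u\ge s$. By Lemma S2(b), $\overline C_R$ is 2-increasing.

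Every term in (4) is nonnegative. For $s\le u$ we also have $k_s\le R(u)\le1-u$, so $\sup_sk_s\le1-u$. Thus $W\le\overline C_R\le M$, and $\overline C_R$ is a copula.

To bound its mass on $O$, let
$$N(v)=\inf_{0<s<1}\{J(s)-v\wedge b(s)\}.$$
This function is nonnegative and nonincreasing. Fix $(u,v)\in O$. For $s\ge u$ we have $v\wedge b(s)=v$ and $J(s)\ge J(u)$. So $k_s=k_u=k_1$ for these $s$, and the infimum defining $N(v)$ can be restricted to $s\le u$. It follows that
$$v-\overline C_R(u,v)=\{R(u)-N(v)\}_+=\int_0^{R(0)}\mathbb I\{t<R(u)\}\,\mathbb I\{N(v)\le t\}\,dt.$$
The mass of a dyadic rectangle $(u,u']\times(v,v']$ in our decomposition is therefore the length of
$$[R(u'),R(u))\cap[N(v'),N(v))\subset[0,R(0)].$$
Two disjoint rectangles have disjoint projections on at least one axis, so they yield disjoint intervals. Summing gives $h(\overline C_R)\le R(0)$.

*Part (b).* The function $R$ is nonincreasing and 1-Lipschitz, with $R(1)=0$. Since $b$ is nondecreasing,
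$$p\ge R(s)\ge\mathbb P\{S>s,\ T<b(s)\}=b(s)-C\{s,b(s)\}\ge b(s)-s.$$
Thus $R\in\mathcal R$, and $p\ge m$ by Lemma S1(c). A copula is nondecreasing and 1-Lipschitz in each argument, so
$$C(u,v)\ge C\{s,b(s)\}-(s-u)_+-\{b(s)-v\}_+\ge v\wedge b(s)-(s-u)_+-p.$$
Together with $C\ge W$, this proves $C\ge\underline C_p$. Finally, for $s\le u$,
$$\{S\le u,T\le v\}\subset\{S\le s\}\cup\{s<S\le u,\ T<b(S)\}\cup\{b(s)\le T\le v\}.$$
The three events have probabilities $s$, $R(s)-R(u)$ and $\{v-b(s)\}_+$. Together with $C\le M$, this proves $C\le\overline C_R$. ∎

### S2.2 Proof of Theorem 1

**First,** the minima exist. The choice $p=1$ gives $W$ in (3), and $R(s)=1-s$ gives $M$ in (4), so both problems are feasible. The set $\mathcal R_j$ is compact in the uniform norm by the Arzelà–Ascoli theorem. The copulas (3) and (4) depend continuously on $p$ and $R$, so both feasible sets are compact by Lemma S3.

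**Second,** we show that
$$\min\{h_j(C):\rho_l\le r_j(C)\le\rho_u\}=\max(\alpha_j,\beta_j).\tag{S1}$$
Let $C$ be feasible, and take $p$ and $R$ from Proposition 1(b). Monotonicity gives $r_j(\underline C_{j,p})\le\rho_u$ and $r_j(\overline C_{j,R})\ge\rho_l$. Hence $h_j(C)=p=R(0)\ge\max(\alpha_j,\beta_j)$.

Conversely, let $\underline C$ and $\overline C$ be the copulas at the minimizers defining $\alpha_j$ and $\beta_j$. By Proposition 1(a), every mixture of them has $h_j\le\max(\alpha_j,\beta_j)$. If $r_j(\underline C)\ge\rho_l$, then $\underline C$ is feasible. Otherwise $r_j(\underline C)<\rho_l\le r_j(\overline C)$, and some mixture has correlation exactly $\rho_l$. This proves (S1). With Lemma S1(a), it gives the lower bound and its attainment.

**Third,** we handle ties in the upper bound. Lemma S1(b) gives $1-\mathrm{FNA}(x)\ge h_1(C)$, so $U_{\rm FNA}(x)\le1-\max(\alpha_1,\beta_1)$.

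Let $C$ attain (S1) for $j=1$, and put $T_\epsilon=T+\epsilon\pmod 1$. The copula $C_\epsilon$ of $(S,T_\epsilon)$ converges uniformly to $C$ as $\epsilon\downarrow0$, and
$$\mathbb P\{T_\epsilon\le b_1(S)\}\le\mathbb P\{T<b_1(S)\}+\epsilon.$$
The law generated by $C_\epsilon$ thus has $\mathrm{FNA}(x)\ge1-h_1(C)-\epsilon$. Its correlation tends to $r_1(C)\in[\rho_l,\rho_u]$. Lemma S3 now yields $U_{\rm FNA}(x)\ge1-h_1(C)$. ∎

### S2.3 Proof of Corollary 1

We drop the index $j$. The claim about $\alpha$ follows from its definition.

The function $R^*$ is nonincreasing, with $R^*(0)=m$ and $b(s)-s\le R^*(s)\le1-s$. For $s<t\le s'<1$,
$$b(t)-t\le b(s')-s'+(s'-s)\le R^*(s')+s'-s.$$
So $R^*$ is 1-Lipschitz and belongs to $\mathcal R$. Every $R\in\mathcal R$ satisfies $R\ge R^*$. It remains to show that $R(0)=m$ implies $\overline C_R\le\overline C_{R^*}$.

Fix $(u,v)$ and $0<s\le u$ with $s<1$. Let $E_s$ and $E_s^*$ denote the bracket in (4) for $R$ and $R^*$. If $R^*(s)=m$, then $R(s)=m$ and $E_s\le E_s^*$.

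If $R^*(s)<m$, choose $s_n\le s$ with $b(s_n)-s_n\to m$. Then
$$E_{s_n}\le s_n+m-R^*(u)+\{v-b(s_n)\}_+\le\max\{v,b(s)\}-R^*(u)+o(1).$$
Also $E_s^*\ge\max\{v,b(s)\}-R^*(u)$, because $s+R^*(s)\ge b(s)$. In both cases $\inf_{t\le u}E_t\le E_s^*$. This proves (a), and (b) follows from Theorem 1. ∎

### S2.4 Proof of Theorem 2

Here $b_0(s)=(s-\tau)_+$, $b_1(s)=(s+\tau)\wedge1$, $m_0=0$ and $m_1=\tau$.

**First,** we compute $\alpha_0$, $\alpha_1$ and $\beta_0$. Put $t=-\tau$ for $j=0$ and $t=\tau$ for $j=1$. Formula (3) becomes
$$\underline C_{j,p}(u,v)=\max\{0,\ u+v-1,\ (u+t)\wedge v-p\}.$$
For $m_j\le p\le(1+t)/2$, this is the law with $T=S+t$ on $[p-t,1-p]$ and $T=1-S$ elsewhere. Let $\ell=1+t-2p$ be the length of that interval. Then $\mathbb E(S+T-1)^2=\ell^3/3$, so the correlation is $2\ell^3-1$. Hence
$$\alpha_j=\max\{m_j,(1+t-c)/2\}.$$
Also $\beta_0=0$, by Proposition 1(b) and $h_0(M)=0$.

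By (S1) with $\rho_u=1$ and Lemma S1(b), $\beta_1$ is the least value of $\mathbb P(\Delta>0)$ subject to $\mathbb E\Delta^2\le\tau^2+(1-\rho_l)/6$. To obtain $\beta_1=q^*$, it suffices to prove
$$\min\{\mathbb E\Delta^2:\mathbb P(\Delta>0)\le q\}=\Psi_\tau(q)\qquad(\tau\le q\le1).\tag{S2}$$

**Second,** we construct a coupling with this value. Put
$$a=\frac{1-\theta\tau}k,\qquad a'=\frac{1+\tau-\theta\tau}{k+1}.$$
Then $a-a'=(1-q)/\{k(k+1)\}\ge0$ and $a'-\tau=k(a-a')$. Define
$$I_i'=[ia',\ ia'+\theta\tau)\quad(0\le i\le k+1),\qquad I_i=[ia+\theta\tau,\ ia+\tau)\quad(0\le i\le k).$$
For $i\le k$ we have $ia'\le ia$ and $ia+\tau\le(i+1)a'$. The intervals are therefore disjoint, in the order $I_0',I_0,I_1',\dots,I_k,I_{k+1}'$. The first two make up $[0,\tau)$, and the last two make up $[1,1+\tau)$.

Set $Y^1=Y^0+a'$ when $Y^0\in I_0'\cup\dots\cup I_k'$, and $Y^1=Y^0+a$ when $Y^0\in I_0\cup\dots\cup I_{k-1}$. Otherwise set $Y^1=Y^0$. Each moving interval goes onto the next one in its family, so $Y^1$ is uniform on $[\tau,1+\tau]$.

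The effect $\Delta$ equals $a'$ with probability $(k+1)\theta\tau$ and $a$ with probability $k(1-\theta)\tau$. These probabilities sum to $q$. Since $\mathbb E\Delta=\tau$,
$$\mathbb E\Delta^2=\frac{\tau^2}q+\frac{k(k+1)\theta(1-\theta)\tau^2}q\,(a-a')^2=\Psi_\tau(q).$$

**Third,** we prove optimality by constructing a Kantorovich potential. Let
$$\lambda=aa'+\tau(a-a')(1-2\theta).$$
Since $a\ge a'\ge\tau$, we have $a'^2\le\lambda\le a^2$. Define $G(d)=0$ for $d\le0$, and
$$G(d)=\min_{n=1,2,\dots}\{d^2/n+n\lambda\}\qquad(d>0).$$
Then $G$ is nondecreasing and $G(d)\le d^2+\lambda\,\mathbb I(d>0)$. It is also subadditive. For positive arguments this follows from $(d+d')^2/(n+n')\le d^2/n+d'^2/n'$, and otherwise it follows from monotonicity.

Define
$$\phi(y)=\max\{2a'(y-\theta\tau),\ 2a(y-\theta\tau)\},$$
$$\psi(z)=\min\{2a'(z-\theta\tau)+(k+1)(\lambda-a'^2),\ \ 2a(z-\theta\tau)+k(\lambda-a^2)\}.$$
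Let $d=z-y>0$. For $n\le k$,
$$\psi(z)-\phi(y)\le2ad+k(\lambda-a^2)\le2ad+n(\lambda-a^2)\le d^2/n+n\lambda.$$
For $n\ge k+1$, the same chain holds with $a'$ and $k+1$ in place of $a$ and $k$. Thus $\psi(z)-\phi(y)\le G(z-y)$.

Put $w(z)=\inf_{0\le y\le\tau}\{\phi(y)+G(z-y)\}$, a finite nondecreasing function. Then $w\le\phi$ on $[0,\tau]$ and $w\ge\psi$ on $[1,1+\tau]$. Subadditivity gives $w(z)-w(y)\le G(z-y)$ for all $y,z$. Every coupling therefore satisfies
$$\mathbb E\Delta^2+\lambda\,\mathbb P(\Delta>0)\ge\mathbb Ew(Y^1)-\mathbb Ew(Y^0)=\int_1^{1+\tau}w-\int_0^\tau w\ge\int_1^{1+\tau}\psi-\int_0^\tau\phi.\tag{S3}$$

To evaluate the right side, note that
$$\lambda+ka^2-(k+1)a'^2=(a-a')\{ka+(k+1)a'+\tau(1-2\theta)\}=2(a-a')(1+\tau-2\theta\tau).$$
The two lines defining $\psi$ thus meet at $1+\tau-\theta\tau$. So $\psi$ has slope $2a$ on $I_k$ and $2a'$ on $I_{k+1}'$, while $\phi$ has slope $2a$ on $I_0$ and $2a'$ on $I_0'$. Consequently,
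$$\psi(y+ka)-\phi(y)=k(a^2+\lambda)\quad(y\in I_0),$$
$$\psi\{y+(k+1)a'\}-\phi(y)=(k+1)(a'^2+\lambda)\quad(y\in I_0').$$
Integrating shows that the right side of (S3) equals $\Psi_\tau(q)+\lambda q$. Since $\lambda>0$, (S2) follows. Theorem 1 and $q^*\ge\tau$ now give the stated bounds. ∎

### S2.5 Proof of Corollary 2

We use two published results.

- For a semialgebraic integrand with parameters, the set of parameters at which the integral converges absolutely is globally subanalytic. On this set, the integral is a polynomial in globally subanalytic functions and their logarithms (Comte et al., 2000, applied to the subgraphs of the positive and negative parts).
- The real field expanded by the restricted analytic functions and $\exp$, denoted $\mathbb R_{\rm an,exp}$, is o-minimal: every definable subset of $\mathbb R$ is a finite union of points and intervals (van den Dries and Miller, 1994).

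Take the marginals of Theorem 2 with $0<\tau<1/2$, $\rho_l=1-6\tau^2$ and $\rho_u=1$. By the Tarski–Seidenberg theorem, stage 1 of a finite formula produces semialgebraic functions of $\tau$ and the other variables. By the first result, stage 2 produces functions definable in $\mathbb R_{\rm an,exp}$. Stage 3 preserves definability. If $U_{\rm FNA}(x)$ were a finite formula, the set $\{\tau\in(0,1/2):U_{\rm FNA}(x)=1/2\}$ would be a finite union of points and intervals.

The constraint defining $q^*$ is now $\Psi_\tau(q)\le2\tau^2$. Since $\Psi_\tau(q)\ge\tau^2/q$, we have $q^*\ge1/2$, with equality exactly when $1/(2\tau)$ is an integer. Theorem 2 gives $U_{\rm FNA}(x)=1-q^*$. The set is therefore $\{1/4,1/6,1/8,\dots\}$, a contradiction. ∎

### S2.6 Proof of Theorem 3

*Part (a).* We show that $\mathbb P(\Delta>0)\ge B(\delta,V)$ for every admissible law. This is trivial if $\delta\le0$ almost everywhere. Otherwise take $a$ from (5), and define
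$$\kappa(d)=d^2+d_+(a-d)_++a^2\min(d_+/a,1).$$
This function equals $d^2$ for $d\le0$, $2ad$ on $[0,a]$, and $d^2+a^2$ for $d\ge a$. It is convex and at most $d^2+a^2\,\mathbb I(d>0)$.

The comonotone coupling minimizes the expectation of a convex function of $Y^1-Y^0$ (Cambanis et al., 1976). Hence
$$\int\delta^2+V+a^2\,\mathbb P(\Delta>0)\ge\mathbb E\kappa(\Delta)\ge\int\kappa(\delta)=\int\delta^2+V+a^2B(\delta,V).$$
This gives the upper bound. Exchanging the arms gives the lower bound.

*Part (b).* By scaling, $B(\pm\epsilon g,\epsilon^2V_0)=B(\pm g,V_0)$. To approach the upper bound, we apply the cyclic shift behind the Makarov bounds within short blocks of ranks.

Let $a$ be the root in (5) for $(g,V_0)$, and take $0<a'<a$. If $g\le0$, take any $a'>0$. In either case $\int g_+(a'-g)_+<V_0$. For small $\xi>0$, put
$$t(u)=\min\{1,(g(u)+\xi)_+/a'\}.$$
By bounded convergence, $a'^2\int_0^1t(1-t)<V_0$ when $\xi$ is small enough.

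Starting at $u_0=\xi$, form consecutive blocks $[u_i,u_i+\ell_i)$ of lengths $\ell_i=\epsilon a'/Q_0'(u_i)$, stopping once $1-\xi$ is reached. For small $\epsilon$, the blocks lie in a fixed compact subset of $(0,1)$. Put $t_i=t(u_i)$. On block $i$, let $T=S-t_i\ell_i$ modulo the block. Elsewhere let $T=S$. Use (1) with $j=0$.

If $S\in[u_i+t_i\ell_i,u_i+\ell_i)$, then $t_i<1$, and uniformly in $i$,
$$\Delta=Q_0(T)-Q_0(S)+\epsilon g(T)=\epsilon\{g(u_i)-a't_i+o(1)\}\le\epsilon\{-\xi+o(1)\}.$$
Hence $\limsup_{\epsilon\downarrow0}\mathbb P(\Delta\ge0)\le2\xi+\int_0^1t$.

For the copula $C$ of $(S,T)$, the nonnegative function $M-C$ vanishes outside the squares formed by the blocks. Its integral over square $i$ is $\ell_i^3t_i(1-t_i)/2$. By (2),
$$2\sigma_0\sigma_1(U_\rho-\rho)=2\iint(M-C)(u,v)\,Q_0'(u)Q_1'(v)\,du\,dv=\{1+o(1)\}\,\epsilon^2a'^2\sum_i\ell_it_i(1-t_i).$$
This is less than $\epsilon^2V_0$ for small $\epsilon$, so the law is admissible.

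Let $\epsilon\downarrow0$, then $\xi\downarrow0$, and then $a'\uparrow a$ if $g$ takes positive values. We obtain $\liminf U_{\rm FNA}(x)\ge1-B(g,V_0)$, and (a) gives the reverse inequality. For the lower bound, replace $g$ by $-g$ in the definitions of $a$ and $t$, and shift in the opposite direction.

*Part (c).* Since $\delta\equiv\tau$, the root in (5) is $a=\tau+V/\tau$, and (a) gives the upper inequality.

For the lower inequality, we pack uniform densities of width $a$ under $f$. Take the mode of $f$ to be $0$, and define
$$D(z)=\sum_{k\ge0}f(z-ka),\qquad H(y)=\inf_{z\ge y}D(z).$$
The tails of $f$ are monotone and integrable. So $D(z)\to0$ as $z\to-\infty$, and $\sum_{k\ge1}f(z+ka)\to0$ as $z\to\infty$. Thus $H$ is nondecreasing, with limits $0$ and $\omega/a$.

We claim that $H(y)\le H(y-a)+f(y)$. It suffices to check $H(y)\le D(z)+f(y)$ for each $z\ge y-a$.

- If $z\ge y$, then $H(y)\le D(z)$.
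- If $y\ge0$, then $H(y)\le D(z+a)=D(z)+f(z+a)\le D(z)+f(y)$.
- If $z<y<0$, then $H(y)\le D(y)=D(y-a)+f(y)\le D(z)+f(y)$, because $D$ is nondecreasing on $(-\infty,0]$.

Mix the uniform laws on $[z,z+a]$ with respect to the measure $a\,dH(z)$. The mixture has mass $\omega$ and density $H(y)-H(y-a)\le f(y)$ almost everywhere, so it is part of the law of $Y^0$.

Within the component on $[z,z+a]$, set $Y^1=Y^0+a$ if $Y^0<z+\tau$, and $Y^1=Y^0$ otherwise. Then $Y^1$ is uniform on $[z+\tau,z+a+\tau]$. On the remaining mass $1-\omega$, set $Y^1=Y^0+\tau$. Each component is shifted by $\tau$ in law, so $Y^1\sim F_1$. Moreover,
$$\mathbb V(\Delta)=\omega\tau(a-\tau)=\omega V\le V,\qquad \mathbb P(\Delta>0)=1-\omega\,\frac V{V+\tau^2}.$$
The law is admissible. Lemma S1(b), (S1) and Theorem 1 give the lower inequality.

For normal $f$ centered at $0$, Poisson summation gives
$$a\sum_{k\in\mathbb Z}f(z+ka)=1+2\sum_{n\ge1}e^{-2\pi^2n^2\sigma_0^2/a^2}\cos(2\pi nz/a),$$
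which implies the bound on $\omega$. ∎

### S2.7 Proof of Proposition 2

The copulas form a compact metric space. Both $r_0(C)$ and $h_0(C)$ are Borel functions of $(x,C)$, so the admissible pairs form a Borel set.

For a bounded Borel function on such a set, the infimum over each nonempty $x$-section is universally measurable in $x$, and a universally measurable $\epsilon$-optimal selection $x\mapsto C_x$ exists (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). The same holds for the supremum. The expectations are thus well defined, and they bound FNA.

For sharpness, draw $X$ from its law and $(Y^0,Y^1)$ from (1) with $j=0$ and copula $C_X$. Draw $A$ from the propensity score, independently of $(Y^0,Y^1)$ given $X$. This reproduces the observed law, satisfies both assumptions, and has FNA within $\epsilon$ of the chosen endpoint. ∎

### S2.8 Proof of Proposition 3

Let $(Y^0,Y^1)=(Q_0(S),Q_1(T))$ be admissible. With arguments taken modulo 1, put
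$$\hat Y^0=\hat Q_0(S-\epsilon_0),\qquad \hat Y^1=\hat Q_1(T+\epsilon_1).$$
Then $\hat Y^j\sim\hat F_j$. We have $\hat Y^0\le Y^0$ when $S>\epsilon_0$, and $\hat Y^1\ge Y^1$ when $T<1-\epsilon_1$. Hence
$$\mathbb P(\hat Y^1<\hat Y^0)\le\mathrm{FNA}(x)+\epsilon_0+\epsilon_1.$$

The difference $\hat Y^j-Y^j$ is bounded by 1 in absolute value and has a fixed sign outside an event of probability $\epsilon_j$. Its mean is at most $\epsilon_j$ in absolute value. So $\mathbb E|\hat Y^j-Y^j|\le3\epsilon_j$.

For any $Z\in[0,1]$ and integrable $Z'$, we have $|\mathrm{Cov}(Z,Z')|\le\mathbb E|Z'|$. Replacing $Y^j$ by $\hat Y^j$ therefore changes the covariance by at most $3\epsilon_j$, the variance by at most $6\epsilon_j$, and the standard deviation by at most $3\epsilon_j/\sigma_*$. The correlation changes by at most $6\epsilon_j/\sigma_*^2$.

Apply Lemma S3 to $(\hat F_0,\hat F_1)$ and take the infimum over admissible laws. This gives
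$$\hat L(x)\le L_{\rm FNA}(x)+\Big(1+\frac6{\eta\sigma_*^2}\Big)(\epsilon_0+\epsilon_1).$$
Exchanging the two pairs of marginals gives the reverse inequality. Reversing both shifts gives the same conclusion for the upper bound. ∎
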